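# Adaptive Pareto Optimization of Strongly Convex Costs: The Learnable Rules and Their Realization via Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose agents have different costs has many Pareto optimal solutions to choose from. Diffusion strategies choose the minimizer of a weighted sum. We determine what else an adaptive algorithm can choose when the costs range over all smooth strongly convex functions on $\mathbb R^M$, $M\ge2$. The algorithm may be nonlinear, randomized or centralized, and may have unlimited memory. We require that, with exact measurements, all points at which it evaluates the costs settle near a solution that depends only on the current costs, with an error that vanishes with the step-size. We also require this solution to be the common minimizer when the costs agree up to constants.

If the algorithm measures only derivatives, we prove that its solution minimizes one fixed weighted sum. If it also measures cost values, the weights may depend on those values through a quasimonotone map, and on nothing else. Conversely, every such rule is learned by a diffusion strategy in which the agents relay their cost values and scale a constant step-size accordingly. When the condition number is limited to $\kappa$, a translation-equivariant rule learned from derivatives satisfies the optimality condition of a weighted sum, at each gradient scale, up to a relative error $O(\kappa^{-1/2})$. This order is sharp, and the constant depends on neither the number of agents nor the dimension.

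## I. Introduction

Suppose that $N$ agents, connected by a network, must agree on a vector $w\in\mathbb R^M$, and that agent $k$ evaluates $w$ through its own strongly convex cost $J_k(w)$. A vector is *Pareto optimal* if no cost can be lowered from it without raising another. When the minimizers of the costs differ, there is a continuum of such vectors, and an algorithm has to pick one. The usual device is scalarization, which fixes weights $\pi_k$ and minimizes

$$
J^{\rm glob}(w)=\sum_{k=1}^N\pi_kJ_k(w). \tag{1}
$$

Chen and Sayed [1] showed that diffusion strategies with a constant step-size approach the minimizer of (1). Their noise-free recursion is a contraction, so it forgets its initial condition. After the costs change, the network moves to the solution for the new costs, whatever the old ones were. This property makes the strategy *adaptive*. Later work showed that other step-sizes and combination matrices change only the weights [2], and that the remaining bias can be removed [3].

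Scalarization has drawbacks. Its outcome depends on the units of each cost, and it may serve some agents poorly. Many alternatives have therefore been proposed. Some combine the gradients nonlinearly [4]–[7], and others give more weight to agents with high costs [8]. Convergence to *some* Pareto stationary point is now understood for large classes of such methods [9], while their merits relative to scalarization remain under debate [10], [11]. These results leave open a question raised by the aim of [1], which was to have optimality and adaptation together: **which ways of choosing a Pareto optimal solution are compatible with adaptation?**

We answer this question for $M\ge2$ and for algorithms whose evaluation points settle near their solution (Definition 1). The only condition imposed on the solution is that it be correct when the agents have no conflict (Assumption 2).

1. An algorithm that measures only derivatives, and that is adaptive for all smooth strongly convex costs, minimizes (1) with one fixed weight vector (Theorem 2).
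2. If cost values are also measured, the possible rules correspond one-to-one to *weight fields*, which are quasimonotone maps from cost values to sets of weights (Theorem 2). These sets cannot depend on gradients, Hessians or $w$. The class includes rules that minimize no function of the costs (Section IV).
3. Every one of these rules is learned by adapt-then-combine diffusion with value-dependent step-sizes, on any strongly connected network (Theorem 1).
4. If adaptation is required only up to condition number $\kappa$, a translation-equivariant rule learned from derivatives can depart from scalarization. At a given gradient scale, the largest possible relative departure is of order $\kappa^{-1/2}$ (Theorem 3).

The closest result we know in optimization is due to Boudou, Le Bars, Gupta and Bellet [12]. They show that only positively affine maps for aggregating gradients preserve monotonicity for all monotone inputs. We assume neither an aggregation map nor monotonicity, and we allow cost values. For an aggregation map, existence and uniqueness of a stationary point already force the stationary points of a weighted sum (Corollary 1).

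There are also precedents in economics. Roberts' theorem [13] and its extensions [14] derive weighted sums from incentive constraints on rich classes of valuations, and our way of comparing two selected points is in that spirit. Dependence on first-order data at the chosen point is used as an axiom for exchange economies in [15]. Our quasimonotonicity condition is a form of the weak axiom of revealed preference, whose role in bargaining is studied in [16]. Here the corresponding properties are derived from adaptation. The constant in Theorem 3 is independent of $N$ because of a theorem of Kalton and Roberts [17].

**Notation.** Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector in $\mathbb R^N$. The first two basis vectors of $\mathbb R^M$ are $e_1,e_2$, and $\Delta$ is the probability simplex in $\mathbb R^N$. We write $x\succ y$ if every entry of $x$ strictly exceeds the corresponding entry of $y$. A *profile* $J=(J_1,\dots,J_N)$ has value $J(w)\in\mathbb R^N$ and Jacobian $DJ(w)\in\mathbb R^{N\times M}$, with rows $\nabla J_k(w)^T$. The rows of a matrix $G$ are denoted by $g_k^T$.

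## II. Adaptive Strategies

A *rule* $S$ assigns a vector $S(J)\in\mathbb R^M$ to each profile. It need not be continuous.

A *strategy* chooses, at each time $i$, a finite nonempty set of points that includes the current estimates of the agents. It is told the values, gradients and Hessians of the current costs at these points. Its choices may depend on all earlier answers and on random numbers. We put no limit on memory, computation or communication. The strategy uses *derivatives only* if it is not told the values. It *settles within $\delta$ of $w$* if, with probability one, all points that it chooses from some time on lie within distance $\delta$ of $w$.

**Definition 1 (Learnable rule).** A family of strategies, indexed by $\mu>0$, *learns* $S$ if the following hold for all profiles $J,K$, all $\delta>0$, and all $\mu$ below a positive threshold that may depend on $J,K,\delta$:

1. If the profile is always $J$, the strategy settles within $\delta$ of $S(J)$.
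2. For every $T$, if the profile is $J$ up to time $T$ and $K$ afterwards, the strategy settles within $\delta$ of $S(K)$. It is not told about the change.

A rule is *learnable* if some family learns it. ∎

The parameter $\mu$ accommodates methods whose bias vanishes with the step-size. An exact method need not depend on it. The definition asks only for recovery from a single change, with noise-free measurements and at no particular speed.

One family will turn out to be sufficient. Let $A=[a_{lk}]$ be a primitive left-stochastic matrix supported on the network, and let $\theta\succ0$ satisfy $A\theta=\theta$ and $\mathbf 1^T\theta=1$. Given a map $p:\mathbb R^N\to\Delta$, start from $w_{k,0}=0$ and iterate

$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}-\frac{\mu}{\theta_k}\,p_k(\hat u_i)\,\nabla J_k(w_{k,i-1}),\\
w_{k,i}&=\sum_{l=1}^N a_{lk}\,\psi_{l,i}.
\end{aligned} \tag{2}
$$

Here $\hat u_i$ has entries $J_l(w_{l,i-1-n_0})$, as measured at time $i-n_0$, and $\hat u_i=0$ for $i\le n_0$. The fixed delay $n_0$ is at least the diameter of the network, so these $N$ scalars can be relayed to every agent in time. If $p$ is constant, no values are needed and (2) is the adapt-then-combine strategy of [1].

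## III. Learnability Analysis

### A. Modeling Assumptions

**Assumption 1 (Costs).** The dimension is $M\ge2$. Each cost ranges over the class $\mathcal C$ of twice continuously differentiable functions $f:\mathbb R^M\to\mathbb R$ such that

$$
\lambda_{\min}I\le\nabla^2f(w)\le\lambda_{\max}I\quad\text{for all }w,
$$

for some constants $0<\lambda_{\min}\le\lambda_{\max}$ that depend on $f$. ∎

In Section III-E we restrict the costs to the subclass $\mathcal C(m,L)$ for which the constants can be taken with $m<\lambda_{\min}\le\lambda_{\max}<L$, where $0<m<L$ are fixed.

**Assumption 2 (Unanimity).** If the costs $J_1,\dots,J_N$ differ only by additive constants, then $S(J)$ is their common minimizer. ∎

Every rule that returns Pareto optimal points satisfies Assumption 2. We will repeatedly use strict convexity in the form

$$
J(w')\succ J(w)+DJ(w)(w'-w),\qquad w'\ne w. \tag{3}
$$

### B. Weight Fields

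**Definition 2 (Weight field).** A *weight field* $\Pi$ assigns a nonempty convex set $\Pi(u)\subseteq\Delta$ to each $u\in\mathbb R^N$. It has a closed graph and is *quasimonotone*: for all $\pi\in\Pi(u)$ and $\pi'\in\Pi(u')$,

$$
\pi^T(u'-u)>0\quad\Longrightarrow\quad\pi'^T(u'-u)\ge0. \tag{4}
$$

∎

Condition (4) says that two cost vectors cannot each be strictly better than the other according to their own weights. A constant weight vector defines a weight field. So does the subdifferential of $\max_ku_k$, which leads to the min-max rule.

**Lemma 1 (Rule of a field).** *Let $\Pi$ be a weight field. For every $J\in\mathcal C^N$ there is exactly one $w$ such that*

$$
\boxed{\ \sum_{k=1}^N\pi_k\nabla J_k(w)=0\quad\text{for some }\pi\in\Pi(J(w)).\ } \tag{5}
$$

*This point, denoted by $S_\Pi(J)$, is Pareto optimal.*

*Proof.* By strong convexity, the minimizer $w(\pi)$ of $\pi^TJ$ is unique and continuous in $\pi\in\Delta$. Kakutani's fixed-point theorem, applied to $\pi\mapsto\Pi(J(w(\pi)))$, gives a solution of (5). It is Pareto optimal because it is the unique minimizer of $\pi^TJ$.

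Suppose $w\ne w'$ are two solutions, with values $u,u'$ and weights $\pi,\pi'$. Then (3) gives $\pi^T(u'-u)>0$ and $\pi'^T(u-u')>0$, contrary to (4). ∎

### C. Convergence of Diffusion

A weight field may be discontinuous, so (2) need not be a contraction. Quasimonotonicity takes the place of that property.

**Theorem 1 (Diffusion learns every field).** *Let the costs be in $\mathcal C$, let $\Pi$ be a weight field, and let $p(u)\in\Pi(u)$ for every $u$. Then (2) learns $S_\Pi$. More precisely, in both situations of Definition 1 and for all sufficiently small $\mu$,*

$$
\limsup_{i\to\infty}\ \max_k\|w_{k,i}-w^o\|^2\le c\,\mu,
$$

*where $w^o$ is the value of $S_\Pi$ at the final profile and $c$ depends only on $J,K,A,n_0$.*

*Proof.* Let $\mathcal B$ be the ball around the origin with radius $2\|S_\Pi(J)\|+2\|S_\Pi(K)\|+3$. The following estimates hold at time $i$ provided that all earlier iterates lie in $\mathcal B$. Their constants depend only on $J,K,A,n_0$.

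Each gradient step has size $O(\mu)$. The agents start in agreement, and $(A^T)^n\to\mathbf 1\theta^T$ geometrically. Hence every $w_{k,i}$ is within $O(\mu)$ of the centroid $\bar w_i=\sum_k\theta_kw_{k,i}$.

Let $H\in\{J,K\}$ be the profile in force, and put $x=\bar w_{i-1}$ and $\pi=p(\hat u_i)$. Averaging (2) with the weights $\theta_k$ gives

$$
\bar w_i=x-\mu\,DH(x)^T\pi+O(\mu^2). \tag{6}
$$

Call an iteration *regular* if it is not among the first $n_0$ iterations after the start or after the change. At a regular iteration, $\hat u_i=H(x)+O(\mu)$.

Let $w^*=S_\Pi(H)$ and $u^*=H(w^*)$, and let $\pi^*\in\Pi(u^*)$ satisfy (5). Put $V=\|x-w^*\|^2$, and let $\lambda>0$ be a common strong convexity constant for all costs in $J$ and $K$. At a regular iteration,

$$
\pi^{*T}(\hat u_i-u^*)\ge\tfrac\lambda2V-O(\mu).
$$

The right-hand side is positive when $V\ge c_1\mu$ for a large enough constant $c_1$. In that case (4) gives $\pi^T(\hat u_i-u^*)\ge0$. By strong convexity,

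$$
\pi^TDH(x)(x-w^*)\ \ge\ \pi^T(H(x)-u^*)+\tfrac\lambda2V\ \ge\ \tfrac\lambda2V-O(\mu).
$$

Substituting into (6), and enlarging $c_1$ if necessary, we obtain

$$
\|\bar w_i-w^*\|^2\le(1-\mu\lambda)V+O(\mu^2)\le(1-\mu\lambda/2)V.
$$

At every other iteration, the centroid moves by $O(\mu)$. Therefore, while one profile is in force, $\|\bar w_i-w^*\|$ exceeds its value at the start of that period by at most $O(\sqrt\mu)$. For small $\mu$, this gives $\|\bar w_i\|\le2\|S_\Pi(J)\|+1$ before the change and $\|\bar w_i\|\le2\|S_\Pi(J)\|+2\|S_\Pi(K)\|+2$ after it.

By induction, all iterates stay in $\mathcal B$. In the final period, the distance $\|\bar w_i-w^o\|$ is eventually at most $\sqrt{c_1\mu}+O(\mu)$, which proves the claim. ∎

### D. Characterization of the Learnable Rules

We now prove the converse. Call a rule *local* if

$$
S(J)=w,\quad K(w)=J(w),\quad DK(w)=DJ(w)\quad\Longrightarrow\quad S(K)=w. \tag{7}
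$$

Call it *offset-invariant* if adding a constant to each cost never changes the result.

**Lemma 2 (Adaptation forces locality).** *On either $\mathcal C^N$ or $\mathcal C(m,L)^N$, every learnable rule is local. A rule that is learnable from derivatives only is also offset-invariant.*

*Proof.* Let $w=S(J)$. Suppose first that $K=J$ on an open neighborhood of $w$. Take $\delta$ so small that this neighborhood contains the closed $\delta$-ball around $w$, and take $\mu$ as in Definition 1.

Run the strategy on $J$. There is a $T$ such that, with positive probability, all points chosen after time $T$ lie in the ball. Now repeat the run with the same random numbers, changing the profile to $K$ after time $T$. On that event, the two runs receive identical answers and choose identical points. The second run settles within $\delta$ of $S(K)$, so $\|S(K)-w\|\le2\delta$. Letting $\delta\to0$ gives $S(K)=w$.

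If values are not measured, the same argument applies when $K-J$ is constant. This proves offset invariance.

Finally, assume only the hypotheses of (7), and suppose that $w'=S(K)\ne w$. Lemma 4 in Appendix A provides a profile in the same class that equals $J$ near $w$ and equals $K$ near $w'$. By the first part, $S$ assigns both $w$ and $w'$ to this profile, a contradiction. ∎

Call a triple $(w,u,G)$ *selected* if $w=S(J)$, $u=J(w)$ and $G=DJ(w)$ for some profile $J$. The next lemma rests on an elementary two-point case of convex interpolation; see [18] for the general theory.

**Lemma 3 (Two selected points).** *If $S$ is local on $\mathcal C^N$, no two selected triples $(w,u,G)$ and $(w',u',G')$ satisfy both*

$$
u'\succ u+G(w'-w)\qquad\text{and}\qquad u\succ u'+G'(w-w'). \tag{8}
$$

*Proof.* If (8) holds, then $w\ne w'$. Define

$$
\begin{aligned}
f_k(x)&=u_k+g_k^T(x-w)+\epsilon\|x-w\|^2,\\
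q_k(x)&=u'_k+g_k'^T(x-w')+\epsilon\|x-w'\|^2.
\end{aligned}
$$

For small $\epsilon,\tau>0$, the affine function $f_k-q_k$ is greater than $\tau$ at $w$ and less than $-\tau$ at $w'$.

Let $\zeta$ be a smooth convex function with $\zeta(t)=|t|$ for $|t|\ge\tau$, and put

$$
H_k=\tfrac12\big[f_k+q_k+\zeta(f_k-q_k)\big].
$$

Its Hessian is $2\epsilon I$ plus a bounded positive semidefinite term, so $H_k\in\mathcal C$. It equals $f_k$ near $w$ and $q_k$ near $w'$. Locality gives both $S(H)=w$ and $S(H)=w'$, a contradiction. ∎

**Theorem 2 (Learnable rules).** *Under Assumptions 1 and 2, the following are equivalent:*

- *(a) $S$ is learnable.*
- *(b) $S$ is local.*
- *(c) $S=S_\Pi$ for a weight field $\Pi$.*

*The field is unique. If $S$ is also offset-invariant, the field is a single constant vector. In particular, $S$ is learnable from derivatives only if and only if there is a $\pi\in\Delta$ such that*

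$$
\boxed{\ S(J)=\arg\min_w\sum_{k=1}^N\pi_kJ_k(w)\quad\text{for all }J\in\mathcal C^N.\ } \tag{9}
$$

*Proof.* Theorem 1 gives (c)⇒(a), and Lemma 2 gives (a)⇒(b). Assume (b). We will show that $S$ acts in the same way along every line, and then use two independent directions to obtain linear weights.

*Step 1: No selected point has a common descent direction.* By unanimity, $(w',u',0)$ is selected for all $w'$ and $u'$. Suppose that $(w,u,G)$ is selected and $Gv\prec0$. Then $w'=w+v$ and $u'=u+\frac12Gv$ satisfy (8), which is impossible. By separation,

$$
0\in\operatorname{conv}\{g_1,\dots,g_N\}\quad\text{for every selected }(w,u,G). \tag{10}
$$

*Step 2: One rule governs all lines.* Let $j:\mathbb R\to\mathbb R^N$ be a profile of one-variable costs, each with a continuous second derivative between two positive constants. Write $\dot j$ for its derivative. For a unit vector $e$ and a vector $z\perp e$, consider the profile

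$$
J_k(x)=j_k(e^Tx)+\|x-(e^Tx)e-z\|^2.
$$

All its gradients have the same component orthogonal to $e$. By (10), this component vanishes at the selected point. The selected triple is therefore $(z+te,\ j(t),\ \dot j(t)e^T)$ for some $t$.

If two choices of $z$ gave different values of $t$, strict convexity of $j$ would imply (8). Hence there is a number $t=t_e(j)$ such that

$$
(w,\ j(t),\ \dot j(t)e^T)\quad\text{is selected for every }w\text{ with }e^Tw=t. \tag{11}
$$

Let $e,e'$ be linearly independent unit vectors, and let $j,h$ be one-variable profiles. Put $t=t_e(j)$ and $t'=t_{e'}(h)$. For arbitrary real $\alpha,\alpha'$, we can choose $w,w'$ with

$$
e^Tw=t,\qquad e'^Tw=t'+\alpha',\qquad e^Tw'=t+\alpha,\qquad e'^Tw'=t'.
$$

By (11) and Lemma 3, it is impossible that

$$
h(t')\succ j(t)+\alpha\dot j(t)\quad\text{and}\quad j(t)\succ h(t')+\alpha'\dot h(t'). \tag{12}
$$

Taking $h=j$ and $\alpha=t'-t=-\alpha'$ shows that $t_e(j)=t_{e'}(j)$. The directions $e$ and $-e$ can both be compared with a third direction. Thus $t_e(j)$ does not depend on $e$, and we denote it by $t(j)$.

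Define

$$
\mathcal L=\text{closure of }\big\{\big(j(t(j)),\ \alpha\dot j(t(j))\big):\ j\text{ a one-variable profile},\ \alpha\in\mathbb R\big\}.
$$

This subset of $\mathbb R^N\times\mathbb R^N$ has the following properties, by its definition, (10) and (12), respectively:

- **(L1)** If $(u,a)\in\mathcal L$, then $(u,\alpha a)\in\mathcal L$ for all real $\alpha$.
- **(L2)** If $(u,a)\in\mathcal L$, then $\min_ka_k\le0\le\max_ka_k$.
- **(L3)** No $(u,a),(u',a')\in\mathcal L$ satisfy both $u'\succ u+a$ and $u\succ u'+a'$.

Property (L3) survives the closure because the excluded inequalities are strict.

*Step 3: General profiles.* We claim that

$$
(u,Gv)\in\mathcal L\quad\text{for every selected }(w,u,G)\text{ and every }v\in\mathbb R^M. \tag{13}
$$

By (L1), we may take $\|v\|=1$. Let $J$ be a profile that gives the triple, and restrict it to a line by setting $j(s)=J(w+(s-v^Tw)v)$. Put $t=t(j)$ and $w'=w+(t-v^Tw)v$. By (11), the triple $(w',j(t),\dot j(t)v^T)$ is selected. If $w'\ne w$, strict convexity along the line gives (8). Hence $t=v^Tw$, so $(u,Gv)=(j(t),\dot j(t))$. This proves (13).

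Next, fix $u,d,d'\in\mathbb R^N$. Put $G=de_1^T+d'e_2^T$, and let $x_n$ be the point selected for

$$
J^{(n)}(x)=u+Gx+\tfrac n2\|x\|^2\mathbf 1.
$$

The Jacobian at $x_n$ is $G+n\mathbf 1x_n^T$. By (10), $-nx_n$ lies in the convex hull of the rows of $G$. Hence $J^{(n)}(x_n)\to u$, and $-nx_n$ converges along a subsequence. Let $c,c'$ be the first two entries of its limit. Passing to the limit in (13) gives a fourth property:

- **(L4)** For all $u,d,d'\in\mathbb R^N$, there are real $c,c'$ such that $\big(u,\ \alpha(d-c\mathbf 1)+\alpha'(d'-c'\mathbf 1)\big)\in\mathcal L$ for all real $\alpha,\alpha'$.

*Step 4: Weights on a dense set.* Define

$$
I(u,d)=\{c\in\mathbb R:(u,d-c\mathbf 1)\in\mathcal L\},\qquad \xi(u,d)=\max I(u,d).
$$

The set $I(u,d)$ is closed, nonempty by (L4), and contained in $[\min_kd_k,\max_kd_k]$ by (L2). By (L1), its smallest element is $-\xi(u,-d)$.

Since $\mathcal L$ is closed, $\xi(\cdot,d)$ is upper semicontinuous. A real upper semicontinuous function on $\mathbb R^N$ is continuous at every point of a dense $G_\delta$ set. By Baire's theorem, there is a dense set $\mathcal U$ at whose points $\xi(\cdot,d)$ is continuous for every $d\in\mathbb Q^N$.

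For $u\in\mathcal U$ and $d\in\mathbb Q^N$, the set $I(u,d)$ has just one element. Otherwise, choose $c$ with $-\xi(u,-d)<c<\xi(u,d)$, and put $u'=u+\tau(d-c\mathbf 1)$. By continuity, $\xi(u',-d)>-c$ for small $\tau>0$. The vectors

$$
a=\tau\big(d-\xi(u,d)\mathbf 1\big),\qquad a'=\tau\big(-d-\xi(u',-d)\mathbf 1\big)
$$

then satisfy $(u,a),(u',a')\in\mathcal L$, and

$$
\begin{aligned}
u'-u-a&=\tau\big(\xi(u,d)-c\big)\mathbf 1\succ0,\\
u-u'-a'&=\tau\big(c+\xi(u',-d)\big)\mathbf 1\succ0.
\end{aligned}
$$

This contradicts (L3).

For $u\in\mathcal U$, property (L4) now shows that $\xi(u,\cdot)$ is linear over $\mathbb Q$ on $\mathbb Q^N$. It lies between the smallest and largest entries of its argument. Hence it equals $\pi(u)^Td$ there, for some $\pi(u)\in\Delta$.

By closedness, $(u,\ d-(\pi(u)^Td)\mathbf 1)\in\mathcal L$ for all real $d$. Taking $d=u'-u$ gives

$$
u\in\mathcal U,\ \ \pi(u)^T(u'-u)>0\quad\Longrightarrow\quad u'\succ u+a\ \text{ for some }(u,a)\in\mathcal L. \tag{14}
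$$

*Step 5: The field.* For every $u\in\mathbb R^N$, let $\Pi(u)$ be the convex hull of all limits of $\pi(u_n)$ with $u_n\in\mathcal U$ and $u_n\to u$. This set is nonempty. The graph of $\Pi$ is closed, by compactness of $\Delta$ and Carathéodory's theorem.

If (4) failed, there would be $\pi\in\Pi(u)$ and $\pi'\in\Pi(u')$ with $\pi^T(u'-u)>0$ and $\pi'^T(u-u')>0$. These strict inequalities would also hold for two of the limits that generate the convex hulls, and hence at two nearby points of $\mathcal U$. Then (14) would contradict (L3). Thus $\Pi$ is a weight field.

Let $(u,a)\in\mathcal L$. By density, choose $u_n=u+d_n/n\in\mathcal U$ with $d_n\succ a$ and $d_n\to a$. Since $u_n\succ u+a/n$, properties (L1), (L3) and (14) force $\pi(u_n)^T(u-u_n)\le0$. Equivalently, $\pi(u_n)^Td_n\ge0$. A subsequential limit gives $\pi^Ta\ge0$ for some $\pi\in\Pi(u)$.

Together with (13), this shows that every selected triple satisfies

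$$
\max_{\pi\in\Pi(u)}\pi^TGv\ge0\quad\text{for all }v.
$$

The compact convex set $G^T\Pi(u)$ therefore contains the origin. This is condition (5), so $S=S_\Pi$ by Lemma 1.

*Step 6: Uniqueness and offset invariance.* Every triple $(w,u,G)$ is the first-order data of some profile. Thus, for any field $\Pi$ with $S=S_\Pi$, the triple $(0,u,(d-c\mathbf 1)e_1^T)$ is selected exactly when $c=\pi^Td$ for some $\pi\in\Pi(u)$. The rule therefore determines the support function of $\Pi(u)$, which proves uniqueness.

If $S$ is offset-invariant, then $\mathcal L$ is invariant under translations of $u$. Hence $\xi$ does not depend on $u$, and neither does $\pi(u)$. This gives (9). By Lemma 2, the conclusion applies to every rule learnable from derivatives only. Conversely, (2) with constant $p$ learns (9) without using values. ∎

Two restrictions in the theorem are necessary.

First, let $M=1$ and let $N\ge3$ be odd. The median of the derivatives has difference quotients between two positive constants, so a small step against it is a contraction. This iteration learns the median of the individual minimizers, which is not of the form (9).

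Second, it matters that *all* evaluation points settle near the solution. The rule that minimizes $\max_k\,(J_k-\min J_k)$ is offset-invariant and is not a fixed weighted sum when $N\ge2$. It is therefore not learnable in our sense, although the agents could obtain the offsets $\min J_k$ by maintaining additional iterates at their own minimizers.

### E. Bounded Condition Number

An algorithm may be designed for known curvature bounds, as the step-size conditions in [1] are. The next result measures how much freedom this gives. Call a rule *translation-equivariant* if $S(J(\cdot-x))=S(J)+x$ for all $x$.

**Theorem 3 (Departure from scalarization).** *Let $M\ge2$ and $\kappa=L/m$. Suppose that a rule $S$ on $\mathcal C(m,L)^N$ is unanimous, translation-equivariant, and learnable from derivatives only. Then for every $r>0$ there is a $\pi\in\Delta$ such that*

$$
\boxed{\ \Big\|\sum_{k=1}^N\pi_k\nabla J_k(S(J))\Big\|\le\frac{C\,r}{\sqrt\kappa}\ } \tag{15}
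$$

*for all profiles in the class with $\max_k\|\nabla J_k(S(J))\|\le r$. The constant $C$ is absolute.*

*Conversely, for all $N,M\ge2$ and $0<m<L$, there is a Pareto optimal rule satisfying these hypotheses for which (15) fails whenever $C<1/8$, for every $r>0$ and every $\pi\in\Delta$.*

*Proof.* See Appendix B. ∎

The weights may depend on the scale $r$, but one vector serves all profiles at that scale. If such a profile is $\lambda$-strongly convex, then $S(J)$ is within $Cr/(\lambda\sqrt\kappa)$ of the minimizer of (1).

## IV. Application to the Design of Collaborative Decision Rules

We apply Theorem 2 to three design choices. Assumption 1 is in force throughout this section.

The first choice is to replace the weighted average of the gradients by a nonlinear combination.

**Corollary 1 (Gradient aggregation).** *Let $\Phi:\mathbb R^{N\times M}\to\mathbb R^M$ be any map with $\Phi(0)=0$. Suppose that $\Phi(DJ(w))=0$ has exactly one solution for every $J\in\mathcal C^N$. Then there is a $\pi\in\Delta$ such that $\Phi(G)=0$ if and only if $G^T\pi=0$.*

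*Proof.* The solution defines a unanimous, local, offset-invariant rule, so (9) holds. Every matrix $G$ occurs as the Jacobian of some profile at the origin. ∎

If $\Phi$ treats the agents symmetrically, its zeros must be those of the plain average. This is false for sums of clipped or normalized gradients when $N\ge2$. Such an iteration therefore has either no stationary point or several, for some strongly convex costs.

The second choice is to make the decision independent of the units in which each agent measures its cost. This is a central motivation for bargaining-based methods such as [6].

**Corollary 2 (Independence of units).** *Let $S$ be unanimous and learnable, with cost values allowed. Suppose that $S(c_1J_1,\dots,c_NJ_N)=S(J)$ for all profiles of positive costs and all $c_k>0$. Then there is one agent $k$ such that $S(J)=\arg\min J_k$ for every profile of positive costs.*

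*Proof.* Write $S=S_\Pi$. Suppose that $u\succ0$ and that some $\pi\in\Pi(u)$ has two positive entries. Let $\Lambda$ be diagonal, with $s$ and $1/s$ in those two positions and ones elsewhere. For large $s$, both $\pi^T(\Lambda u-u)$ and $\pi^T(\Lambda^{-1}u-u)$ are positive. Hence there are $a,a'\perp\pi$ with

$$
\Lambda u\succ u+a,\qquad\Lambda^{-1}u\succ u+a'.
$$

By (5), the triples $(0,u,ae_1^T)$ and $(e_1,u,-a'e_1^T)$ are selected. They can be realized by positive quadratic costs of sufficiently large curvature. By invariance, $(e_1,\Lambda u,-\Lambda a'e_1^T)$ is also selected. The first and last of these triples satisfy (8), a contradiction.

Thus, for $u\succ0$, the convex set $\Pi(u)$ is a single vertex of $\Delta$. The graph is closed and the positive orthant is connected, so this vertex does not depend on $u$. ∎

The third choice is to minimize a nonlinear function of the costs, such as their maximum. Rules of this kind do not exhaust the learnable ones. The following example is analogous to Gale's example in consumer theory [19].

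Let $N=3$ and

$$
B=\begin{bmatrix}1&2&-2\\-2&1&2\\2&-2&1\end{bmatrix}.
$$

Since $x^TBx=\|x\|^2$, for each $u$ there is a unique $p(u)\in\Delta$ satisfying the variational inequality

$$
(Bp(u)-u)^T(\pi-p(u))\ge0\quad\text{for all }\pi\in\Delta.
$$

Adding the inequalities for $u$ and $u'$ gives

$$
(p(u)-p(u'))^T(u-u')\ge\|p(u)-p(u')\|^2.
$$

Thus $p$ is continuous and monotone, and $\Pi=\{p\}$ is a weight field. By Theorem 1, diffusion learns $S_\Pi$.

Let $u^1,u^2,u^3$ be the columns of $B$, indexed cyclically. Then $p(u^l)$ is the $l$th vertex of $\Delta$, and the $l$th entry of $a^l=u^{l+1}-u^l-\mathbf 1$ is zero. For the profile

$$
J(x)=u^l+a^l\,e_1^Tx+\|x\|^2\mathbf 1,
$$

the rule selects $x=0$. This gives the costs $u^l$, although $J(e_1)=u^{l+1}$ is available. If $S_\Pi(J)$ were always the unique minimizer of $W(J(\cdot))$ for some $W:\mathbb R^3\to\mathbb R$, we would have

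$$
W(u^1)<W(u^2)<W(u^3)<W(u^1).
$$

No such function exists.

## V. Conclusion

For smooth strongly convex costs in dimension at least two, we characterized the unanimous rules that can be learned by adaptive strategies whose evaluation points settle near the solution. With derivatives alone, they are the fixed weighted sums. With cost values, they are the rules of quasimonotone weight fields, and diffusion with value-dependent step-sizes learns all of them. Within this model, more memory, nonlinear processing or centralization cannot enlarge the set of learnable rules. For translation-equivariant rules learned from derivatives, a bound $\kappa$ on the condition number permits a relative departure from scalarization of order $\kappa^{-1/2}$ at each scale, and no more.

## Appendix A. Local Modification of a Cost

**Lemma 4.** *Let $f,q\in\mathcal C$ have the same value and gradient at $w$, and let $\rho>0$. There is an $h\in\mathcal C$ that equals $f$ near $w$ and equals $q$ outside the ball of radius $\rho$ around $w$. The same holds with $\mathcal C(m,L)$ in place of $\mathcal C$.*

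*Proof.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. For $0<\beta\le1$ and $s=\|x-w\|$, define

$$
\chi(x)=\chi_0\big(\beta\log(s/\rho)\big),\qquad\chi(w)=1.
$$

This function equals one near $w$ and zero for $s\ge\rho$. For a constant $c$ independent of $\beta$, it satisfies $\|\nabla\chi\|\le c\beta/s$ and $\|\nabla^2\chi\|\le c\beta/s^2$.

Put $\phi=f-q$, and let $b$ bound $\|\nabla^2\phi\|$. Then $\|\nabla\phi\|\le bs$ and $|\phi|\le bs^2/2$. For $h=q+\chi\phi$,

$$
\nabla^2h=\chi\nabla^2f+(1-\chi)\nabla^2q+\nabla\chi\nabla\phi^T+\nabla\phi\nabla\chi^T+\phi\nabla^2\chi.
$$

The last three terms have total norm at most $3cb\beta$. For small $\beta$, the function $h$ therefore lies in the required class. ∎

## Appendix B. Departure from Scalarization

We use the following published result.

**Lemma 5 (Kalton and Roberts [17]).** *Let $\nu$ be a real function on the subsets of $\{1,\dots,N\}$ with $\nu(\emptyset)=0$. Suppose that*

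$$
|\nu(E\cup E')-\nu(E)-\nu(E')|\le\delta
$$

*for all disjoint $E,E'$. Then there is a $q\in\mathbb R^N$ such that $|\nu(E)-\sum_{k\in E}q_k|\le45\delta$ for all $E$.*

### 1) Upper bound

Put

$$
\eta=\frac{2\sqrt{mL}}{L+m}\le\frac2{\sqrt\kappa}.
$$

The left-hand side of (15) is always at most $r$. We may therefore assume that $\eta$ is below a small absolute constant, and in particular that $\eta\le1/2$. Write $|G|$ for the largest Euclidean norm of a row of $G$.

*Reduction to a map on Jacobians.* Let $Z$ be the set of all matrices $DJ(S(J))$. By Lemma 2 and translation equivariance,

$$
S(J)=w\quad\Longleftrightarrow\quad DJ(w)\in Z.
$$

Apply this to the profile $Gx+\frac\lambda2\|x\|^2\mathbf 1$, where $m<\lambda<L$. It follows that for every $G$ there is exactly one vector $F(G)$ with $G-\mathbf 1F(G)^T\in Z$. Unanimity gives $0\in Z$, so $F(\mathbf 1y^T)=y$.

Let $G,G'\in Z$, put $d_k=g'_k-g_k$, and suppose that $|G'-G|\le R$ with $R>0$. We claim that

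$$
\min_kd_k^Te\le\eta R\quad\text{for every unit vector }e. \tag{16}
$$

Otherwise, put $v=Re/\sqrt{mL}$. For every $k$,

$$
(d_k-mv)^T(Lv-d_k)=(L+m)d_k^Tv-mL\|v\|^2-\|d_k\|^2>0.
$$

Equivalently, $\|d_k-\frac{L+m}2v\|<\frac{L-m}2\|v\|$. Thus $d_k=H_kv$ for a symmetric $H_k$ with spectrum in $(m,L)$: take $\frac{L+m}2I$ plus a suitable multiple of a reflection. The profile $g_k^Tx+\frac12x^TH_kx$ has Jacobian $G$ at $0$ and $G'$ at $v$. Both points would be selected, which is impossible. This proves (16).

Now take arbitrary $G,G'$, with $d_k$ as before, $R=|G'-G|$, and $y=F(G')-F(G)$. Applying (16) to the two associated elements of $Z$ gives

$$
\min_k(d_k-y)^Te\le\eta(R+\|y\|).
$$

If $y\ne0$, the choice $e=-y/\|y\|$ shows that $\|y\|\le3R$. Using both $e$ and $-e$, we obtain

$$
\min_kd_k^Te-4\eta R\ \le\ e^T\big(F(G')-F(G)\big)\ \le\ \max_kd_k^Te+4\eta R. \tag{17}
$$

The map $G\mapsto F(rG)/r$ has the same properties, so we may take $r=1$. Below, all arguments are bounded by absolute constants, in $|\cdot|$ for matrices and in the maximum norm for vectors in $\mathbb R^N$. The symbol $\approx$ means equality up to an absolute constant times $\eta$.

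*One scalar function describes all directions.* By (17),

$$
Ge=G'e\quad\Longrightarrow\quad e^TF(G)\approx e^TF(G'). \tag{18}
$$

For $a\in\mathbb R^N$, put $\varphi_e(a)=e^TF(ae^T)$. Comparing $ae^T$ with the zero matrix in directions orthogonal to $e$ shows that $F(ae^T)\approx\varphi_e(a)e$ in Euclidean norm.

Suppose that $e,e'$ are unit vectors with $e^Te'\ge0$, and let $v$ be their unit bisector. Then $v^Te=v^Te'\ge1/\sqrt2$. Applying (18) in direction $v$ to $ae^T$ and $ae'^T$ gives $\varphi_e(a)\approx\varphi_{e'}(a)$.

Since $M\ge2$, any two unit vectors can be joined in two such comparisons. With $\varphi=\varphi_{e_1}$, we conclude that

$$
e^TF(G)\approx e^TF(Gee^T)=\varphi_e(Ge)\approx\varphi(Ge). \tag{19}
$$

*Approximate linearity.* Apply (19) to $G=ae_1^T+be_2^T$ in the directions $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. This gives

$$
\varphi(a)+\varphi(b)\approx\sqrt2\,\varphi\big((a+b)/\sqrt2\big).
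$$

The same relation holds for the pair $(a+b,0)$, and $\varphi(0)=0$. Hence

$$
\varphi(a+b)\approx\varphi(a)+\varphi(b). \tag{20}
$$

Let $\mathbf 1_E$ be the indicator vector of a set $E$ of agents. By Lemma 5, there is a $q\in\mathbb R^N$ with $\varphi(\mathbf 1_E)\approx q^T\mathbf 1_E$ for all $E$. Define

$$
\epsilon=\sup_{x\in[0,1]^N}|\varphi(x)-q^Tx|.
$$

This is finite because $|\varphi|\le3$ on the cube. For each $x$ in the cube, write $2x=\mathbf 1_E+x'$, where $E=\{k:x_k\ge1/2\}$ and $x'\in[0,1]^N$. By (20), $2\varphi(x)\approx\varphi(\mathbf 1_E)+\varphi(x')$. Therefore $2\epsilon\le\epsilon+O(\eta)$, and so $\epsilon=O(\eta)$. Splitting $x$ into its positive and negative parts extends $\varphi(x)\approx q^Tx$ to $[-1,1]^N$.

By (17), $\varphi(\mathbf 1_E)\ge-4\eta$ for all $E$. Also, $\varphi(\mathbf 1)=1$. Thus the negative entries of $q$ have total magnitude $O(\eta)$, and $\mathbf 1^Tq\approx1$. Normalizing the positive part of $q$ gives $\pi\in\Delta$ with $\sum_k|\pi_k-q_k|=O(\eta)$.

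Finally, (19) gives $\|F(G)-G^T\pi\|=O(\eta)$ whenever $|G|\le1$. Since $F$ vanishes on $Z$, this proves (15).

### 2) Sharpness

Put $\gamma=1/(8\sqrt\kappa)$. Define $h(d)=(e_1^Td)\,d/\|d\|$ for $d\ne0$, and $h(0)=0$. This map is continuous, and its derivative has norm at most $2$ away from the origin. It is therefore $2$-Lipschitz. Let

$$
\Psi(w)=\tfrac12\big(\nabla J_1(w)+\nabla J_2(w)\big)+\gamma\,h\big(\nabla J_1(w)-\nabla J_2(w)\big).
$$

For $v=w'-w$ and $d_k=\nabla J_k(w')-\nabla J_k(w)$, the Hessian bounds give $\|d_k\|^2\le Lv^Td_k$ and $m\|v\|^2\le v^Td_k$. Hence $\|d_k\|\|v\|\le\sqrt\kappa\,v^Td_k$, and

$$
v^T\big(\Psi(w')-\Psi(w)\big)\ge\big(\tfrac12-2\gamma\sqrt\kappa\big)(v^Td_1+v^Td_2)\ge\tfrac m2\|v\|^2.
$$

The map $\Psi$ is also $\frac32L$-Lipschitz. Thus $w\mapsto w-\mu\Psi(w)$ is a contraction for small $\mu$.

Let $S(J)$ be its fixed point, which does not depend on $\mu$. The iteration learns $S$ from derivatives only, and $S$ is translation-equivariant. It is Pareto optimal, and hence unanimous, because $\Psi$ is a convex combination of two gradients.

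For $\sigma=\pm1$, put $d=\sigma re_1$ and

$$
g_1=(\tfrac12-\sigma\gamma)d,\qquad g_2=\dots=g_N=-(\tfrac12+\sigma\gamma)d.
$$

These vectors have norm at most $r$. A profile in $\mathcal C(m,L)^N$ with these gradients at the origin has $\Psi(0)=0$, so the origin is selected. For any $\pi\in\Delta$,

$$
\Big\|\sum_k\pi_kg_k\Big\|=\big|\pi_1-\tfrac12-\sigma\gamma\big|\,r.
$$

For one of the two signs, this is at least $\gamma r=r/(8\sqrt\kappa)$. ∎
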